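\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\fm}[1]{\mathcal{#1}}
\newcommand{\nF}[1]{\Vert #1\Vert_F}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\unfold}{unfold}
\DeclareMathOperator{\ran}{R}
\DeclareMathOperator{\nul}{null}

\title{A Short Proof of the Linear Convergence of the Tensor Greedy Double-Block Extended Kaczmarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The tensor greedy double block extended Kaczmarz (TGDBEK) method of Mabiala and Tondji solves least-squares problems under the t-product. It is defined for coefficient tensors with no zero horizontal or lateral slice. In this paper, we give a short, self-contained proof of its convergence theorem. The proof applies one elementary projection estimate to both halves of the iteration and uses no singular value of any block. It recovers the original error bound, with constants that are at least as good. The original bound implies convergence only when a trajectory-dependent parameter $\theta$ is positive, and we show by an example that $\theta$ can vanish. Our proof gives linear convergence to $\fm A^\dagger*\fm B$ for every value of $\theta$, at a rate that depends on $\fm A$ alone.
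\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the possibly inconsistent tensor linear system
\begin{equation}\label{eq:system}
\fm A*\fm X=\fm B,
\end{equation}
where $\fm A\in\RR^{N_1\times N_2\times N_3}$ and $\fm B\in\RR^{N_1\times K\times N_3}$ are given, $\fm X\in\RR^{N_2\times K\times N_3}$ is unknown, and $*$ is the t-product of Kilmer and Martin \cite{KM}. The goal is to compute the minimum-norm least-squares solution $\fm X_*=\fm A^\dagger*\fm B$.

For consistent matrix systems, the randomized Kaczmarz method converges linearly in expectation \cite{SV}. Zouzias and Freris \cite{ZF} obtained the same conclusion for inconsistent systems with an extended method, in which an auxiliary sequence removes the part of the right-hand side outside the range. Du \cite{Du} sharpened their bound, and a block version was given in \cite{NZZ}. Rows can also be chosen by the size of their residuals, singly \cite{Nutini} or in blocks \cite{NZ}. The extended method with maximal-residual selection was analyzed by Petra and Popa \cite{PP} and by Popa \cite{Popa}. The greedy double block extended Kaczmarz (GDBEK) method is due to Sun and Qin; see the accounts in \cite{MT,PB}.

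Ma and Molitor \cite{MM} carried the randomized method over to the t-product, and Huang and Zhong \cite{HZ} did so for the extended method. Mabiala and Tondji \cite{MT} then introduced TGDBEK, the tensor form of GDBEK. Their main result \cite[Theorem~3.2]{MT} asserts linear convergence together with an explicit error bound. Its proof treats the auxiliary and the main sequence separately, each through singular values of the active blocks and of their pseudoinverses.

The difficulty with greedy extended methods is that the rows are chosen from a residual that still contains the error of the auxiliary sequence. They therefore need not capture any of the true error. In \cite{MT}, the smallest captured fraction enters the bound as a parameter $\theta$, which is taken to be positive. For a single-row matrix method, Xiao, Yin and Zheng \cite{XYZ} handle the same mismatch by applying twice a Young-type inequality from \cite{Popa}, whose auxiliary parameters then enter the rate.

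In this paper, we avoid the mismatch by shifting the error. The residual used to choose the rows is the exact residual of a consistent system, so the greedy step contracts the distance to the solution of that system. A single lemma then governs both sequences. For every $\fm A$ with no zero horizontal or lateral slice, which the algorithm itself requires, one identity yields both the bound of \cite{MT} and a linear rate that does not involve $\theta$.

Several ingredients are known. Comparing a maximal residual with a weighted mean is the standard argument for greedy rules; see, e.g., \cite{Nutini}. The orthogonal splitting of the error appears in \cite{ZF,Du,PP} and in \cite{MT}. Dumitrescu \cite{Dum} described the extended iterate as following a target driven by the auxiliary sequence, and bounds of the shape $kq^k$ for deterministic extended methods occur in \cite{Popa}. Our contribution is to apply the greedy estimate to the distance from the moving target, which is what shortens the proof. None of these convergence results is used below.

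Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:alg} recalls the algorithm and contains the proof. Section~\ref{sec:example} gives an example with $\theta=0$, and Section~\ref{sec:concl} concludes.

\section{Notations and preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We keep the notation of \cite{MT} and write $[m]=\{1,\dots,m\}$. The sub-tensors $\fm M_{S,:,:}$ and $\fm M_{:,U,:}$ consist of the horizontal slices indexed by $S$ and of the lateral slices indexed by $U$. Orthogonality refers to the entrywise inner product, with norm $\nF{\cdot}$. The smallest nonzero and the largest singular value of a matrix are $\sigma^+_{\min}$ and $\sigma_{\max}$. A sequence converges \emph{linearly} if its $k$-th error is at most $Cr^k$ for some $C$ and some $r\in(0,1)$. We use the convention $0^0=1$.

Throughout, $\fm A$ has no zero horizontal or lateral slice, because the algorithm divides by the norms of these slices.

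\subsection{Tensor preliminaries}

For a tensor $\fm M$ with $N_3$ frontal slices, $\unfold(\fm M)$ stacks these slices vertically, and $\bcirc(\fm M)$ is the block circulant matrix with first block column $\unfold(\fm M)$. Thus $\nF{\bcirc(\fm M)}^2=N_3\nF{\fm M}^2$. The t-product, the transpose and the pseudoinverse are determined by \cite{KM,Jin}
\begin{gather*}
\unfold(\fm M*\fm V)=\bcirc(\fm M)\unfold(\fm V),\\
\bcirc(\fm M^\top)=\bcirc(\fm M)^\top,\qquad \bcirc(\fm M^\dagger)=\bcirc(\fm M)^\dagger .
\end{gather*}
The identity and zero tensors are $\fm I$ and $\fm O$. We write $\ran(\fm M)$ and $\nul(\fm M)$ for the range and the null space of $\fm V\mapsto\fm M*\fm V$, acting on tensors with $K$ lateral slices.

Since $\unfold$ is an isometry, Facts~1 and~2 are textbook properties of the matrix $\bcirc(\fm M)$, applied to each column of $\unfold(\fm V)$. Fact~3 is immediate from the definitions.

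\medskip\noindent
\textbf{Fact 1.} The tensor $\fm M^\dagger*\fm M$ is the orthogonal projector onto $\ran(\fm M^\top)=\ran(\fm M^\dagger)=\nul(\fm M)^\perp$, and $\fm M*\fm M^\dagger$ is the orthogonal projector onto $\ran(\fm M)=\nul(\fm M^\top)^\perp$.

\medskip\noindent
\textbf{Fact 2.} We have $\nF{\fm M*\fm V}^2\le N_3\nF{\fm M}^2\nF{\fm V}^2$. If $\fm M\ne\fm O$ and $\fm V\in\ran(\fm M^\top)$, then also $\nF{\fm M*\fm V}\ge\sigma^+_{\min}(\bcirc(\fm M))\nF{\fm V}$.

\medskip\noindent
\textbf{Fact 3.} We have $(\fm M*\fm V)_{S,:,:}=\fm M_{S,:,:}*\fm V$ and $(\fm M_{:,U,:})^\top=(\fm M^\top)_{U,:,:}$. In particular $\nul(\fm M)\subseteq\nul(\fm M_{S,:,:})$, and hence $\ran((\fm M_{S,:,:})^\top)\subseteq\ran(\fm M^\top)$.

\medskip
Put $\fm B^\perp=\fm B-\fm A*\fm X_*$. By Fact~1, $\fm B^\perp$ is orthogonal to $\ran(\fm A)$, so the least-squares solutions of \eqref{eq:system} form the set $\fm X_*+\nul(\fm A)$. Since $\fm X_*\perp\nul(\fm A)$, it is the unique one of minimum norm.

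\subsection{Geometric parameters}

Our proof works with the two numbers
\[
\sigma=\sigma^+_{\min}(\bcirc(\fm A)),\qquad
q=\Bigl(1-\frac{\sigma^2}{N_3\nF{\fm A}^2}\Bigr)^{1/2}\in[0,1).
\]
To state the bound of \cite{MT}, we also need
\[
\kappa_{\mathrm{block}}=\min_{J}\frac{\sigma^+_{\min}(\bcirc(\fm A_{J,:,:}))^2}{\sigma_{\max}(\bcirc(\fm A_{J,:,:}))^2},\qquad
\sigma^+_{\min,\mathrm{block}}=\min_{J}\sigma^+_{\min}(\bcirc(\fm A_{J,:,:})),
\]
where $J$ runs over the nonempty subsets of $[N_1]$. Let $\fm X^{(k)}$ and $J_k$ be the iterates and row blocks of Algorithm~1 below, run with threshold $\eta\in(0,1]$. Set
\[
\fm P_k=(\fm A_{J_k,:,:})^\dagger*\fm A_{J_k,:,:},\qquad
\theta_k=\frac{\nF{\fm P_k*(\fm X^{(k)}-\fm X_*)}^2}{\nF{\fm X^{(k)}-\fm X_*}^2},\qquad
\theta=\inf_{k\ge0}\theta_k\in[0,1],
\]
with $\theta_k=1$ if $\fm X^{(k)}=\fm X_*$. The constants of \cite[Theorem~3.2]{MT} are
\begin{equation}\label{eq:constants}
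\alpha=1-\theta\,\kappa_{\mathrm{block}},\qquad
\beta=1-\eta\,\frac{\sigma^2}{\nF{\bcirc(\fm A)}^2},\qquad
\gamma=\bigl(\sigma^+_{\min,\mathrm{block}}\bigr)^{-2}.
\end{equation}
Because $\kappa_{\mathrm{block}}\le1$, $\eta\le1$, and $J=[N_1]$ is allowed in the minimum, they satisfy
\begin{equation}\label{eq:compare}
1-\theta\le\alpha,\qquad q^2\le\beta,\qquad \sigma^{-2}\le\gamma .
\end{equation}

\section{The TGDBEK algorithm and its convergence}\label{sec:alg}

We first recall the method. Note that $U_k$ and $J_k$ each contain an index of maximal score, since $\eta\le1$. This is the only property of the selection rule that we use.

\begin{center}
\begin{tabular*}{0.95\textwidth}{l}
\toprule
\textbf{Algorithm 1:} TGDBEK (Mabiala and Tondji \cite{MT})\\
\midrule
Given $\fm A$, $\fm B$ and $\eta\in(0,1]$, start from $\fm X^{(0)}=\fm O$ and $\fm Z^{(0)}=\fm B$.\\[3pt]
\textbf{for} $k=0,1,2,\dots$ \textbf{do}\\[3pt]
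\qquad $c_j=\nF{(\fm A_{:,j,:})^\top*\fm Z^{(k)}}^2\big/\nF{\fm A_{:,j,:}}^2$, \qquad $U_k=\{j\in[N_2]: c_j\ge\eta\max_l c_l\}$\\[5pt]
\qquad $\fm Z^{(k+1)}=\fm Z^{(k)}-\fm A_{:,U_k,:}*(\fm A_{:,U_k,:})^\dagger*\fm Z^{(k)}$\\[5pt]
\qquad $\fm R^{(k)}=\fm B-\fm Z^{(k+1)}-\fm A*\fm X^{(k)}$\\[5pt]
\qquad $r_i=\nF{\fm R^{(k)}_{i,:,:}}^2\big/\nF{\fm A_{i,:,:}}^2$, \qquad $J_k=\{i\in[N_1]: r_i\ge\eta\max_l r_l\}$\\[5pt]
\qquad $\fm X^{(k+1)}=\fm X^{(k)}+(\fm A_{J_k,:,:})^\dagger*\fm R^{(k)}_{J_k,:,:}$\\[3pt]
\textbf{end}\\
\bottomrule
\end{tabular*}
\end{center}

The following lemma covers both updates.

\begin{lemma}[One greedy projection]\label{lem:greedy}
Let $\fm M$ be $\fm A$ or $\fm A^\top$, and let $\fm V\in\ran(\fm M^\top)$. Let $S$ be an index set containing a maximizer of $i\mapsto\nF{\fm M_{i,:,:}*\fm V}/\nF{\fm M_{i,:,:}}$, and let $\fm P$ be the orthogonal projector onto $\ran((\fm M_{S,:,:})^\top)$. Then
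\[
\nF{(\fm I-\fm P)*\fm V}\le q\,\nF{\fm V}.
\]
\end{lemma}

\begin{proof}
Let $s\in S$ be a maximizer. Since $\fm V-\fm P*\fm V\in\nul(\fm M_{S,:,:})$, we have $\fm M_{s,:,:}*\fm V=\fm M_{s,:,:}*\fm P*\fm V$. By Fact~2, every index $i$ therefore satisfies
\[
\frac{\nF{\fm M_{i,:,:}*\fm V}^2}{\nF{\fm M_{i,:,:}}^2}
\le\frac{\nF{\fm M_{s,:,:}*\fm P*\fm V}^2}{\nF{\fm M_{s,:,:}}^2}
\le N_3\nF{\fm P*\fm V}^2 .
\]
Multiply by $\nF{\fm M_{i,:,:}}^2$, sum over all $i$, and use Fact~2 again:
\[
\sigma^2\nF{\fm V}^2\le\nF{\fm M*\fm V}^2\le N_3\nF{\fm A}^2\,\nF{\fm P*\fm V}^2 .
\]
Hence $\nF{(\fm I-\fm P)*\fm V}^2=\nF{\fm V}^2-\nF{\fm P*\fm V}^2\le q^2\nF{\fm V}^2$.
\end{proof}

\begin{theorem}[Linear convergence of TGDBEK]\label{thm:main}
Let $\fm A$ have no zero horizontal or lateral slice, let $\fm B$ be arbitrary, and let $\eta\in(0,1]$. The iterates of Algorithm~1 satisfy the following for all $k\ge0$.
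\begin{enumerate}
\item[\textup{(i)}] With $\alpha,\beta,\gamma$ as in \eqref{eq:constants},
\begin{equation}\label{eq:bound}
\nF{\fm X^{(k+1)}-\fm X_*}^2\le\alpha^{k+1}\nF{\fm X^{(0)}-\fm X_*}^2+\gamma\,s_k\,\nF{\fm B-\fm B^\perp}^2,
\end{equation}
where
\[
s_k=\frac{\alpha^{k+1}-\beta^{k+1}}{\alpha-\beta}\,\beta\quad\text{if }\alpha\ne\beta,\qquad
s_k=(k+1)\alpha^{k+1}\quad\text{if }\alpha=\beta .
\]
The same bound holds with $(\alpha,\beta,\gamma)$ replaced by $(1-\theta,\,q^2,\,\sigma^{-2})$.
\item[\textup{(ii)}] Whatever the value of $\theta$,
\begin{equation}\label{eq:rate}
\nF{\fm X^{(k)}-\fm X_*}\le(2k+1)\,q^k\,\frac{\nF{\fm B-\fm B^\perp}}{\sigma}.
\end{equation}
\end{enumerate}
In particular, $\fm X^{(k)}$ converges linearly to the minimum-norm least-squares solution $\fm X_*=\fm A^\dagger*\fm B$.
\end{theorem}

\begin{proof}
Write
\[
\fm E_k=\fm X^{(k)}-\fm X_*,\qquad \fm W_k=\fm Z^{(k)}-\fm B^\perp,\qquad \fm D_k=\fm A^\dagger*\fm W_k,\qquad \delta=\nF{\fm B-\fm B^\perp}/\sigma .
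\]
Initially $\fm W_0=\fm A*\fm X_*$ and $\fm E_0=-\fm X_*=-\fm D_0$. By Facts~1 and~3, the increments of $\fm Z^{(k)}$ lie in $\ran(\fm A)$ and those of $\fm X^{(k)}$ lie in $\ran(\fm A^\top)$. So for all $k$ we have $\fm W_k\in\ran(\fm A)$ and $\fm E_k,\fm D_k\in\ran(\fm A^\top)$. In particular, $\fm A*\fm D_k=\fm W_k$.

\smallskip
\emph{The $\fm Z$-update.} Since $\fm B^\perp$ is orthogonal to $\ran(\fm A)$, replacing $\fm Z^{(k)}$ by $\fm W_k$ changes neither the scores $c_j$ nor the projection onto $\ran(\fm A_{:,U_k,:})$. Lemma~\ref{lem:greedy} with $(\fm M,\fm V,S)=(\fm A^\top,\fm W_k,U_k)$ thus gives $\nF{\fm W_{k+1}}\le q\nF{\fm W_k}$. By Fact~2,
\begin{equation}\label{eq:D}
\nF{\fm D_k}\le\nF{\fm W_k}/\sigma\le q^k\delta .
\end{equation}

\emph{The $\fm X$-update.} Define the shifted error $\fm V_k=\fm E_k+\fm D_{k+1}\in\ran(\fm A^\top)$. From $\fm B=\fm A*\fm X_*+\fm B^\perp$ we get
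\[
\fm R^{(k)}=-\fm A*\fm E_k-\fm W_{k+1}=-\fm A*\fm V_k .
\]
Hence Lemma~\ref{lem:greedy} applies with $(\fm M,\fm V,S)=(\fm A,\fm V_k,J_k)$, and the update reads $\fm E_{k+1}=\fm E_k-\fm P_k*\fm V_k$. We group this in two ways:
\begin{equation}\label{eq:key}
\fm E_{k+1}=(\fm I-\fm P_k)*\fm E_k-\fm P_k*\fm D_{k+1}=(\fm I-\fm P_k)*\fm V_k-\fm D_{k+1}.
\end{equation}

(i) The two terms of the first grouping are orthogonal. By \eqref{eq:D} and \eqref{eq:compare},
\[
\nF{\fm E_{k+1}}^2=(1-\theta_k)\nF{\fm E_k}^2+\nF{\fm P_k*\fm D_{k+1}}^2
\le\alpha\nF{\fm E_k}^2+\gamma\beta^{k+1}\nF{\fm B-\fm B^\perp}^2 .
\]
Iterating gives \eqref{eq:bound}, since $\sum_{l=0}^k\alpha^{k-l}\beta^{l+1}=s_k$. The constants entered only through \eqref{eq:compare}, which the triple $(1-\theta,q^2,\sigma^{-2})$ also satisfies.

\smallskip
(ii) The second grouping, Lemma~\ref{lem:greedy} and \eqref{eq:D} give
\[
\nF{\fm E_{k+1}}\le q\nF{\fm E_k+\fm D_{k+1}}+\nF{\fm D_{k+1}}\le q\nF{\fm E_k}+2q^{k+1}\delta .
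\]
Since $\nF{\fm E_0}=\nF{\fm D_0}\le\delta$, induction gives \eqref{eq:rate}. Its right-hand side is $O(r^k)$ for every $r\in(q,1)$.
\end{proof}

\begin{remark}\label{rem:compare}
Part (i) contains both inequalities of \cite[Theorem~3.2]{MT}, and part (ii) proves its assertion of linear convergence. That theorem also lists the ranges $\alpha,\beta\in(0,1)$, which need a qualification. By \eqref{eq:constants}, $\alpha\in(0,1)$ holds whenever $0<\theta<1$, as posited in the definition of $\theta$ in \cite[Section~2.1]{MT}. Example~\ref{ex:theta} shows that $\theta>0$ is an additional hypothesis and does not follow from the algorithm. Likewise $\beta\in(0,1)$, except that $\beta=0$ when $\eta=1$ and $\bcirc(\fm A)$ has rank one. Theorem~\ref{thm:main} holds in all of these cases.
\end{remark}

\begin{remark}
The bound \eqref{eq:rate} holds, with the same proof, for any rule whose blocks contain an index of maximal score. For instance, the threshold may vary arbitrarily in $(0,1]$ from step to step. Taking $N_3=K=1$ gives the result for the matrix method GDBEK.
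\end{remark}

\section{A numerical example}\label{sec:example}

The following exact computation plays no role in the proof. It shows that linear convergence cannot in general be read off from \eqref{eq:bound}, so that part (ii) is needed.

\begin{example}[\textbf{The parameter $\theta$ can vanish}]\label{ex:theta}
Fix any $\eta\in(0,1]$ and choose $t>0$ with $\eta(1+2t^2)>2$. Let $N_3=K=1$ and
\[
\fm A=\begin{bmatrix}1&0&0\\ 1&t&t\\ 0&t^2&-t^2\\ 0&t^2&-t^2\end{bmatrix},\qquad
\fm B=\begin{bmatrix}0\\2\\1\\-1\end{bmatrix}.
\]
Then $\fm A$ has full column rank, $\fm X_*=(0,1/t,1/t)^\top$ and $\fm B^\perp=(0,0,1,-1)^\top$, so the system is inconsistent. At $k=0$, the column scores are
\[
(c_1,c_2,c_3)=\Bigl(2,\ \frac4{1+2t^2},\ \frac4{1+2t^2}\Bigr).
\]
Thus $U_0=\{1\}$ and $\fm R^{(0)}=\fm B-\fm Z^{(1)}=(1,1,0,0)^\top$. The row scores are
\[
(r_1,r_2,r_3,r_4)=\Bigl(1,\ \frac1{1+2t^2},\ 0,\ 0\Bigr),
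\]
so $J_0=\{1\}$. The first row of $\fm A$ is orthogonal to the nonzero error $\fm X^{(0)}-\fm X_*$. Therefore $\theta=\theta_0=0$ and $\alpha=1$, and the right-hand side of \eqref{eq:bound} never falls below $\nF{\fm X_*}^2$. The iterates nevertheless converge linearly, by \eqref{eq:rate}.
\end{example}

\section{Conclusion}\label{sec:concl}

The convergence theorem for TGDBEK follows from one greedy projection estimate and the identity \eqref{eq:key}. The first grouping in that identity gives the error bound of Mabiala and Tondji, and shows that the block constants and the factor $\eta$ can be dropped from it. The second gives linear convergence for every tensor with no zero horizontal or lateral slice, including the cases where $\theta=0$.

\end{document}
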